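\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{E-detectors without peeling:\\ a short proof of the worst average delay bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of e-detectors detect changes in nonparametric models without knowing the post-change distribution. Shin, Ramdas and Rinaldo proved that their mixtures control the average run length and obey a nonasymptotic delay bound, stated in terms of the unknown optimal parameter. Their proof passes through a generalized likelihood ratio statistic, the geometry of its stopping region, and a decomposition into epochs. We prove the same theorem, for the same procedures and with the same constants, without these three steps. One use of the Fenchel--Young inequality shows that when the optimal statistic reaches its threshold, one of its two neighbors in the mixture raises an alarm. The argument also covers adaptive mixtures, where we correct an additive constant in one case of the original bound.
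\end{abstract}

\section{Introduction}

Consider a data stream $X_1,X_2,\dots$, adapted to a filtration $(\F_n)$, that follows some law $P$ in a class $\mathcal P$ up to an unknown time $\nu$ and a law $Q$ afterwards. We write $\E_{P,\nu,Q}$ for the corresponding expectation, and $\E_{P,\infty}$ when there is no change. A detection procedure is a stopping time $N$. It controls the \emph{average run length} (ARL) at level $\alpha\in(0,1)$ if $\E_{P,\infty}N\ge1/\alpha$ for all $P\in\mathcal P$. Its speed is measured by the worst average delays of Lorden \cite{L71} and Pollak \cite{P85},
\[
\mathcal J_L(N):=\sup_{P,\nu}\operatorname{ess\,sup}\E_{P,\nu,Q}\big[(N-\nu)_+\mid\F_\nu\big],
\qquad
\mathcal J_P(N):=\sup_{P,\nu}\E_{P,\nu,Q}\big[N-\nu\mid N>\nu\big].
\]

Shin, Ramdas and Rinaldo \cite{SRR} call a nonnegative adapted process $M$ an \emph{e-detector} if $\E_{P,\infty}M_\tau\le\E_{P,\infty}\tau$ for all $P\in\mathcal P$ and all stopping times $\tau$. It is immediate from this definition that stopping at level $1/\alpha$ controls the ARL (their Theorem~2.4). Their main quantitative result, Theorem~4.3, says that an explicit finite mixture of e-detectors both controls the ARL and detects a change almost as fast as an oracle that knows $Q$. That theorem is the subject of this note.

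\subsection{Prior work and our contributions}

The proof in \cite{SRR} reduces the delay to the length of a one-sided mixture test. It then compares this test with one based on the generalized likelihood ratio (GLR), which maximizes over an interval of parameters. For the comparison (their Lemma~B.1), the GLR stopping event is described by a planar region and two tangent half-planes. It is then cut into geometric epochs of accumulated variance, using an extension of \cite[Lemma~1]{SRR21}. Lorden's overshoot inequality \cite{L70} finishes the proof.

Cutting into epochs is known as peeling or stitching. Garivier \cite[Section~II.A]{G13} gives a short version for constant variance increments. It already contains the estimate that moving to the next lower grid parameter costs at most the grid ratio in the exponent. Howard et al.\ \cite[Appendix~A.6]{H21} relate stitching to bounding a discrete mixture by its largest term. These works and \cite{SRR21} are the closest predecessors of our argument.

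\paragraph*{Limitations of prior work.}
Peeling treats all parameter values together, although the delay bound concerns only one. A more direct approach is to follow a single fixed component of the mixture, as Ram and Ramdas \cite{RR26} do to prove asymptotic optimality for bounded means. The resulting bound involves the moments of that component rather than those of the oracle, so it does not give Theorem~4.3 (see Section~\ref{sec:discussion}). We know of no earlier proof of that theorem other than the original one.

\paragraph*{Our contributions.}
\begin{enumerate}
\item We prove \cite[Theorem~4.3]{SRR} in full using only the two components adjacent to the oracle parameter. A three-line lemma and a split into two cases replace the GLR test, its geometry and the epochs.
\item The same two cases give the delay bounds for adaptive mixtures \cite[Corollary~4.6]{SRR}, which originally needed a second geometric argument. One of those three bounds lacks a term $+1$, and we show that the term is necessary.
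\end{enumerate}
The other ingredients are classical: the supermartingale argument for the ARL (see \cite{P87}), restarting at the changepoint \cite{L71}, and Lorden's inequality. We prove these steps too, and use no result of \cite{SRR} or \cite{SRR21}.

\subsection{Example: the sub-Gaussian case}

Given a sum $S$ and an accumulated variance $V$, the sub-Gaussian log-statistic with parameter $t>0$ is $tS-t^2V/2$. It reaches a level $h$ exactly when $S\ge h/t+tV/2$. Suppose that it reaches $g>0$ for the oracle parameter $\lambda$, which lies between grid points $a<b$, and put $\eta=b^2/a^2$. If $a^2V/2\ge g/\eta$, then the boundary for $h=g/\eta$ increases in $t\ge a$, so the statistic for $a$ has reached $g/\eta$. If not, then $b^2V/2<g$ and the boundary for $h=g$ decreases in $t\le b$, so the statistic for $b$ has reached $g$. The general proof has the same two cases.

\paragraph*{Paper outline.}
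Section~\ref{sec:setup} defines the procedures, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} compares the approaches. Appendix~\ref{app:main} contains the complete proof of the main theorem, and Appendix~\ref{app:rest} treats adaptive mixtures.

\section{Mixtures of exponential baseline e-detectors}\label{sec:setup}

All definitions in this section are from \cite{SRR}.

\subsection{Problem setup}

Let $\psi:\mathbb R\to(-\infty,\infty]$ be convex. Assume it is finite and strictly convex on an interval $\Pi$ with $0$ in its interior, and continuously differentiable on that interior, with $\psi(0)=\psi'(0)=0$. Its conjugate is
\begin{equation}\label{eq:conj}
\psi^*(\Delta):=\sup_\lambda\{\lambda\Delta-\psi(\lambda)\}.
\end{equation}
As in \cite{SRR}, for each $\Delta>0$ used below, the parameter $\nabla\psi^*(\Delta)$ is assumed to exist and to lie in $\Pi$. This parameter attains the supremum in \eqref{eq:conj}, is positive, and is nondecreasing in $\Delta$.

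Let $s$ and $v\ge0$ be real functions on the sample space, and put $v_{\min}:=\inf v$. For positive $\lambda\in\Pi$, the \emph{exponential baseline increments} $L_n^\lambda:=\exp\{\lambda s(X_n)-\psi(\lambda)v(X_n)\}$ are assumed to satisfy
\begin{equation}\label{eq:base}
\E_{P,\infty}[L_n^\lambda\mid\F_{n-1}]\le1\qquad\text{for all }P\in\mathcal P,\ n\ge1.
\end{equation}
Nothing else is assumed about the pre-change data.

In statements about delay, the post-change observations are iid from $Q$ and independent of $\F_\nu$. The means $\mu:=\E_Qs(X)$ and $\sigma^2:=\E_Qv(X)$ are finite and positive. The oracle quantities are
\[
\Delta^\op:=\mu/\sigma^2,\qquad
\lambda^\op:=\nabla\psi^*(\Delta^\op),\qquad
D(Q\|\mathcal P):=\E_Q\log L_1^{\lambda^\op}=\sigma^2\psi^*(\Delta^\op)>0.
\]

\subsection{The mixture e-SR and e-CUSUM procedures}\label{sec:proc}

The following summarizes Algorithms 1 and 3 of \cite{SRR}. The inputs are $\alpha$, bounds $0<\Delta_L<\Delta_U$, and an integer $K_{\max}\ge1$. Put $D_L:=\psi^*(\Delta_L)$ and $D_U:=\psi^*(\Delta_U)$, and let
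\begin{equation}\label{eq:g}
g_\alpha:=\inf\Big\{g>\log\tfrac1\alpha:\ e^{-g}\one(g>v_{\min}D_U)+\min_{1\le k\le K_{\max}}k\,e^{-g(D_U/D_L)^{-1/k}}\le\alpha\Big\}.
\end{equation}
Let $K$ attain the inner minimum at $g=g_\alpha$, and put $\eta:=(D_U/D_L)^{1/K}>1$. For $0\le k\le K$, define $\Delta_k>0$ and $\lambda_k$ by
\[
\psi^*(\Delta_k)=D_k:=D_U\eta^{-k},\qquad \lambda_k:=\nabla\psi^*(\Delta_k),
\]
so that $\Delta_0=\Delta_U$ and $\Delta_K=\Delta_L$. The mixing weights are
\[
\omega_0:=W^{-1}e^{-g_\alpha}\one(g_\alpha>v_{\min}D_0),\qquad
\omega_k:=W^{-1}e^{-g_\alpha/\eta}\quad(1\le k\le K),
\]
where $W$ makes them sum to one. We have $W\le\alpha$, because the function of $g$ in \eqref{eq:g} is lower semicontinuous and equals $W$ at $g_\alpha$.

There is one exception. If $\log(1/\alpha)\le v_{\min}D_L$, the algorithm uses the single component $\lambda_1:=\nabla\psi^*(\Delta_L)$ with weight one. It returns no $g_\alpha$ in this case, and we set $g_\alpha:=\log(1/\alpha)$, which is at most the value in \eqref{eq:g}.

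Starting from $M_0(k)=0$, the components are updated by
\begin{equation}\label{eq:rec}
M_n(k)=L_n^{\lambda_k}\,[M_{n-1}(k)+1]\quad\text{(e-SR)},\qquad
M_n(k)=L_n^{\lambda_k}\max\{M_{n-1}(k),1\}\quad\text{(e-CUSUM)}.
\end{equation}
In either case the statistic and the stopping time are
\[
M_n:=\sum_k\omega_kM_n(k),\qquad N:=\inf\{n\ge1:M_n\ge1/\alpha\}.
\]
For e-CUSUM, \cite{SRR} also allows a threshold $c_\alpha\le1/\alpha$ that is calibrated to control the ARL. A lower threshold can only make the procedure stop earlier, so all delay bounds below cover this variant.

\section{Bounds on worst average delays}\label{sec:results}

\subsection{Separated pre- and post-change distributions}

\begin{theorem}[{\cite[Theorem~4.3]{SRR}}]\label{thm:main}
Let $N$ be the mixture e-SR or e-CUSUM procedure of Section~\ref{sec:proc}. Then $\E_{P,\infty}N\ge1/\alpha$ for all $P\in\mathcal P$. If $\Delta_L\le\Delta^\op\le\Delta_U$, then
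\[
\mathcal J_P(N)\le\mathcal J_L(N)\le
\frac{g_\alpha}{D(Q\|\mathcal P)}+\frac{\Var_Q\big[\log L_1^{\lambda^\op}\big]}{D(Q\|\mathcal P)^2}+1 .
\]
\end{theorem}

The proof rests on the following lemma, which transfers a level crossing from an arbitrary parameter to a grid point.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\ell(\lambda):=\lambda S-\psi(\lambda)V$ with $S\in\mathbb R$ and $V\ge0$. Let $\lambda_k=\nabla\psi^*(\Delta_k)$ and $D_k=\psi^*(\Delta_k)$, where $\Delta_k>0$. For all positive $\lambda\in\Pi$ and all $h\in\mathbb R$,
\[
\ell(\lambda)\ge h\ \text{ and }\ (\lambda-\lambda_k)(D_kV-h)\ge0
\quad\Longrightarrow\quad \ell(\lambda_k)\ge h .
\]
\end{lemma}

We apply it at a single time, when the oracle random walk $\sum_{i>\nu}\log L_i^{\lambda^\op}$ first reaches $g_\alpha$. It shows that a neighbor of $\lambda^\op$ has raised an alarm by then. The mean of this time is controlled by a classical bound.

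\begin{lemma}[Lorden \cite{L70}]\label{lem:lorden}
Let $Y_1,Y_2,\dots$ be iid with mean $d\in(0,\infty)$, and let $T$ be the first $n$ with $Y_1+\dots+Y_n\ge g$, where $g>0$. Then $\E T\le g/d+\Var[Y_1]/d^2+1$.
\end{lemma}

All three statements are proved in Appendix~\ref{app:main}.

\subsection{Non-separated pre- and post-change distributions}

When only $\Delta^\op>0$ is known, Algorithm 2 of \cite{SRR} adds components over time. Fix $r\in(0,1)$, $m\ge1$ and guesses $0<\Delta_L<\Delta_0$. Run the construction of Section~\ref{sec:proc} with $r\alpha$ in place of $\alpha$ and $\Delta_U=\Delta_0$. This gives $g:=g_{r\alpha}$, $\eta$, $W$ and $K_L:=K$. (The algorithm needs $\eta$, so it presupposes that the single-component exception does not occur.)

Let $\beta>1$ solve $\sum_{i\ge2}i^{-\beta}=(\alpha-W)e^{g/\eta}$. For all $k\ge0$, set
\[
G_k:=g+\beta\eta\log\big(1+(k-K_L)_+\big),\qquad
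\psi^*(\Delta_k)=D_k:=\frac{G_k}{g}\,\psi^*(\Delta_0)\,\eta^{-k},\qquad
\lambda_k:=\nabla\psi^*(\Delta_k).
\]
The weights are now $\omega_0:=\alpha^{-1}e^{-g}\one(g>v_{\min}D_0)$ and $\omega_k:=\alpha^{-1}e^{-G_k/\eta}$ for $k\ge1$. They sum to one by the choice of $\beta$.

At time $n$, only the components $k\le K(n):=K_L+\lceil m\log_\eta n\rceil$ are updated, and the others stay at zero. The update is \eqref{eq:rec} with the constant $1$ replaced by $\gamma_n:=1/\sum_{k\le K(n)}\omega_k\ge1$. Let $K^\op$ be the first term of $K(1),K(2),\dots$ for which $\lambda_{K^\op}<\lambda^\op$. It exists because $\lambda_k\to0$.

\begin{corollary}\label{cor:adaptive}
The adaptive e-SR and e-CUSUM procedures control the ARL at level $\alpha$. Write $D:=D(Q\|\mathcal P)$ and $\rho:=\psi^*(\Delta^\op)/\psi^*(\Delta_0)$. For both procedures,
\[
\mathcal J_L(N)\le
\begin{cases}
\dfrac{\rho g}{D}+\dfrac{\rho^2\,\Var_Q[\log L_1^{\lambda_0}]}{D^2}+1
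&\text{if }\Delta^\op\ge\Delta_0,\\[3mm]
\dfrac{g}{D}+\dfrac{\Var_Q[\log L_1^{\lambda^\op}]}{D^2}+1
&\text{if }\Delta_L\le\Delta^\op<\Delta_0,\\[3mm]
\dfrac{G_{K^\op}}{D}+\dfrac{\Var_Q[\log L_1^{\lambda^\op}]}{D^2}+1
+\left[\dfrac{\psi^*(\Delta_L)}{\psi^*(\Delta^\op)}\dfrac{G_{K^\op}}{g}\right]^{1/m}
&\text{if }\Delta^\op<\Delta_L.
\end{cases}
\]
\end{corollary}

\begin{remark}\label{rem:one}
This is \cite[Corollary~4.6]{SRR}, except that the third bound appears there without the term $+1$. Without that term the bound can fail.
\end{remark}

The corollary and the remark are proved in Appendix~\ref{app:rest}.

\section{Discussion}\label{sec:discussion}

\subsection{Why we use two components}

Applying Lemma~\ref{lem:lorden} to one fixed grid point would not prove Theorem~\ref{thm:main}. Take $\psi(\lambda)=\lambda^2/2$. Suppose that under $Q$ the variable $v(X)$ has mean $2$ and infinite variance, and that $s(X)=1+v(X)/2$. Then $\lambda^\op=1$ and $\log L_1^\lambda=\lambda+\lambda(1-\lambda)v(X_1)/2$. This has variance zero at $\lambda^\op$ and infinite variance at every other $\lambda>0$. Letting the sample path choose between the two neighbors keeps the oracle's variance in the bound.

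\subsection{Recovering the comparison with the GLR test}

The two cases in our proof are deterministic and apply to every $\lambda\in[\lambda_K,\lambda_0]$, including the one that maximizes $\ell$. Hence the mixture test stops no later than the GLR test with threshold $g_\alpha$. This is \cite[Lemma~B.1]{SRR}, which becomes a by-product of the proof.

\section{Summary}

The delay bound for mixtures of exponential baseline e-detectors follows from one convexity inequality, applied at one time to a neighbor of the oracle parameter, together with Lorden's bound for one random walk. Finite and adaptive mixtures are handled in the same way.

\appendix

\section{Main proofs}\label{app:main}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:transfer} (Transfer)]
Put $u:=S-\Delta_kV$. By \eqref{eq:conj}, $\psi(\lambda)\ge\lambda\Delta_k-D_k$, with equality at $\lambda_k$. Thus $h\le\ell(\lambda)\le\lambda u+D_kV$, so $u\ge(h-D_kV)/\lambda$, and
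\[
\ell(\lambda_k)-h=\lambda_ku+D_kV-h\ge\Big(1-\frac{\lambda_k}{\lambda}\Big)(D_kV-h)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{ARL control.} Fix $P\in\mathcal P$ and write $\E=\E_{P,\infty}$. By \eqref{eq:base} and \eqref{eq:rec}, both statistics satisfy $\E[M_n\mid\F_{n-1}]\le M_{n-1}+1$. Optional stopping gives $\E M_{\tau\wedge n}\le\E\tau$ for every stopping time $\tau$, so $M$ is an e-detector by Fatou's lemma. For any e-detector, either $\E N=\infty$, or $N$ is almost surely finite and $\E N\ge\E M_N\ge1/\alpha$.

\medskip\noindent
\emph{Delay.} Fix $P$ and $\nu$, and write $g=g_\alpha$. Let $T$ be the first $n\ge1$ with $\sum_{i=\nu+1}^{\nu+n}\log L_i^{\lambda^\op}\ge g$. It is almost surely finite, since the increments have mean $D(Q\|\mathcal P)>0$. We show that $N\le\nu+T$.

Let $S$ and $V$ be the sums of $s(X_i)$ and $v(X_i)$ over $\nu<i\le\nu+T$, and define $\ell$ as in Lemma~\ref{lem:transfer}. Then $\ell(\lambda^\op)\ge g$ and $V\ge v_{\min}$. Both recursions in \eqref{eq:rec} give
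\[
M_{\nu+T}\ge\omega_ke^{\ell(\lambda_k)}\qquad\text{for every }k.
\]
Choose $k\in\{1,\dots,K\}$ with $\lambda_k\le\lambda^\op\le\lambda_{k-1}$.
\begin{itemize}
\item Suppose $D_kV\ge g/\eta$. Lemma~\ref{lem:transfer} with $h=g/\eta$ gives $\ell(\lambda_k)\ge g/\eta$, and we have $\omega_k=e^{-g/\eta}/W$.
\item Otherwise $D_{k-1}V=\eta D_kV<g$. Lemma~\ref{lem:transfer} with $h=g$ gives $\ell(\lambda_{k-1})\ge g$, and we have $\omega_{k-1}\ge e^{-g}/W$. The last inequality holds for $k=1$ as well, because then $g>D_0V\ge v_{\min}D_0$.
\end{itemize}
In both cases $M_{\nu+T}\ge1/W\ge1/\alpha$. In the single-component exception we have $D_LV\ge g$, so the lemma gives $\ell(\lambda_1)\ge g=\log(1/\alpha)$, with the same conclusion.

Hence $(N-\nu)_+\le T$. The time $T$ is independent of $\F_\nu$ and its law depends only on $Q$, so $\mathcal J_L(N)\le\E_QT$. Lemma~\ref{lem:lorden} now gives the stated bound. Finally, $\mathcal J_P(N)\le\mathcal J_L(N)$ because $\{N>\nu\}\in\F_\nu$.
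\end{proof}

\subsection{Proof of Lorden's inequality}

The original proof of Theorem~\ref{thm:main} cites this inequality. For completeness we give the argument, which is Lorden's \cite{L70}.

\begin{proof}[Proof of Lemma~\ref{lem:lorden}]
We may assume $\E Y_1^2<\infty$. Let $Z_n:=Y_1+\dots+Y_n$, and for $x>0$ let $T_x$ be the first $n$ with $Z_n\ge x$, so that $T=T_g$. Choose $c$ with $\E(Y_1\wedge c)>0$. Since $\sum_{i\le T_x\wedge n}(Y_i\wedge c)\le x+c$ for all $n$, Wald's identity shows that $\E T_x<\infty$. By Wald's identity again, the mean overshoot is
\[
R(x):=\E[Z_{T_x}-x]=d\,\E T_x-x .
\]
Restarting the walk at $T_x$ gives $\E T_{x+y}\le\E T_x+\E T_y$. Hence $R(g)\le R(x)+R(g-x)$ for $0<x<g$, and integrating gives $gR(g)\le2\int_0^gR(x)\,dx$.

Every level $x\in(0,Z_T]$ has $T_x\le T$. The levels with $T_x=i$ lie in $(Z_{i-1},Z_i]$, and the levels in $[g,Z_T]$ have $T_x=T$. Therefore
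\[
2\int_0^g(Z_{T_x}-x)\,dx+(Z_T-g)^2=2\int_0^{Z_T}(Z_{T_x}-x)\,dx\le\sum_{i=1}^TY_i^2 .
\]
Take expectations, using Jensen's inequality on the left and Wald's identity on the right. This gives $gR(g)+R(g)^2\le\E Y_1^2\cdot\E T$. Dividing by $g+R(g)=d\,\E T$ yields $R(g)\le\E Y_1^2/d$. Thus $\E T\le g/d+\E Y_1^2/d^2$, which is the claim.
\end{proof}

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Since $\gamma_n\sum_{k\le K(n)}\omega_k=1$, we again have $\E_{P,\infty}[M_n\mid\F_{n-1}]\le M_{n-1}+1$. ARL control follows as before.

For the delay, form $S$, $V$ and $\ell$ from a block $X_j,\dots,X_n$. As $\gamma_j\ge1$, we have $M_n\ge\omega_ie^{\ell(\lambda_i)}$ for all $i\le K(j)$. We claim that
\begin{equation}\label{eq:block}
1\le k\le K(j),\quad\lambda_k\le\lambda\le\lambda_{k-1},\quad\ell(\lambda)\ge G_k
\qquad\Longrightarrow\qquad N\le n .
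\end{equation}
If $D_kV\ge G_k/\eta$, Lemma~\ref{lem:transfer} gives $\ell(\lambda_k)\ge G_k/\eta$, and $\omega_ke^{G_k/\eta}=1/\alpha$. Otherwise $D_{k-1}V<G_{k-1}\le G_k$, by the definition of $D_k$. The lemma then gives $\ell(\lambda_{k-1})\ge G_{k-1}$, and $\omega_{k-1}e^{G_{k-1}}\ge1/\alpha$. (For $k=1$, use $g>D_0V\ge v_{\min}D_0$.) This proves \eqref{eq:block}.

Therefore $(N-\nu)_+\le(j-\nu-1)+T$ whenever $j>\nu$ and $k,\lambda$ satisfy the first two conditions of \eqref{eq:block}. Here $T$ is the number of steps that the walk $\sum_{i\ge j}\log L_i^\lambda$ needs to reach $G_k$. It is independent of $\F_\nu$, and Lemma~\ref{lem:lorden} bounds its mean. It remains to choose $j$, $k$ and $\lambda$.

If $\Delta^\op\ge\Delta_0$, take $j=\nu+1$, $k=1$ and $\lambda=\lambda_0$. The threshold is $G_1=g$, and the drift is $\sigma^2(\lambda_0\Delta^\op-\psi(\lambda_0))\ge\sigma^2\psi^*(\Delta_0)=D/\rho$.

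If $\Delta_L\le\Delta^\op<\Delta_0$, take $j=\nu+1$, $\lambda=\lambda^\op$, and $k\le K_L$ with $\lambda_k\le\lambda^\op\le\lambda_{k-1}$. The threshold is $G_k=g$.

If $\Delta^\op<\Delta_L$, take $\lambda=\lambda^\op$ and the least $k$ with $\Delta_k\le\Delta^\op$. Then $\lambda_k\le\lambda^\op\le\lambda_{k-1}$ and $K_L<k\le K^\op$, so $G_k\le G_{K^\op}$. Put $w:=\eta^{(k-1-K_L)/m}$. Every $j>w$ has $K(j)\ge k$, so we may take $j=\nu+\lfloor w\rfloor+1$. This adds at most $w$ to the delay. Since $D_{k-1}>\psi^*(\Delta^\op)$,
\[
w^m=\frac{\psi^*(\Delta_L)}{D_{k-1}}\,\frac{G_{k-1}}{g}
\le\frac{\psi^*(\Delta_L)}{\psi^*(\Delta^\op)}\,\frac{G_{K^\op}}{g}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:one}]
Take $\psi(\lambda)=\lambda^2/2$ and observations $(x,y)\in\mathbb R\times[\varepsilon,\infty)$, with $s=x$ and $v=y$. Choose $\varepsilon>0$ small enough to avoid the single-component exception. Condition \eqref{eq:base} holds for iid pre-change data with $x\mid y\sim N(0,y)$. Let $Q$ be the point mass at $(y\Delta_L/2,\,y)$. Then $\Delta^\op=\Delta_L/2$, $D=y\Delta_L^2/8$, and the variance term is zero.

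Every component active at time $1$ has $\lambda_k\ge\Delta_L$. For $\nu=0$ this gives $\log L_1^{\lambda_k}=y\lambda_k(\Delta_L-\lambda_k)/2\le0$. Hence $M_1\le1$ and $\mathcal J_L(N)\ge2$.

Without the term $+1$, the third bound would be
\[
\frac{8G_{K^\op}}{y\Delta_L^2}+\left(\frac{4G_{K^\op}}{g}\right)^{1/m}.
\]
For large $m$ we have $K^\op=K(2)$, so $G_{K^\op}=O(\log m)$, and $G_{K^\op}$ does not depend on $y$. Fix $m$ so that the second term is below $3/2$, and then $y$ so that the first is below $1/2$. The bound is then less than $2$, a contradiction.
\end{proof}

\end{document}
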